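# The Minimax Trade-off between Temperature and Parameter Count in Regression via Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much injected noise is compatible with optimal nonparametric regression. The estimator is the last iterate of the Langevin diffusion, the small-step limit of stochastic gradient Langevin dynamics (SGLD), run at inverse temperature $\gamma$ on a model with $p$ trainable parameters. We consider least squares with uniform design on $[0,1]^d$, Gaussian errors and a $\beta$-Hölder target, with $\gamma\ge1$ and $p$ at most polynomial in the sample size $n$. Among models with polylogarithmic initial loss and at most quasi-polynomial Lipschitz constant, initialization scales and training time, the best worst-case risk is
$$
n^{-2\beta/(2\beta+d)}+p^{-2\beta/d}+\{\gamma(\gamma+p)^2\}^{-\beta/(\beta+d)}
$$
up to logarithmic factors. The lower bound assumes neither convexity nor mixing. It is attained in polynomial time by a specially designed ReLU network whose remaining weights are frozen. With $p\asymp n^{d/(2\beta+d)}$, the minimax rate thus requires a polynomially large $\gamma$, but the threshold never exceeds $\sqrt n$, up to logarithms. At this size, and for $\beta>d/2$, we also show that the cumulative-gradient condition from which Ge, Huang and Wu (2026) derive the minimax rate excludes that rate, in the worst case and in the diffusion limit.

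## 1 Introduction

SGLD perturbs each gradient step by Gaussian noise with variance proportional to $1/\gamma$ (Welling and Teh 2011). The noise limits how strongly the output can depend on the sample, so generalization bounds for SGLD improve as $\gamma$ decreases (Mou et al. 2018; Li et al. 2020). The same noise must eventually prevent learning. Fast rates for Gibbs posteriors are usually proved at $\gamma\asymp n$ (Catoni 2007), but a finite run need not resemble a Gibbs posterior. How small can $\gamma$ be before the optimal rate is lost?

Ge, Huang and Wu (2026) give this question a concrete form. For ReLU networks with about $m_n=n^{d/(2\beta+d)}$ parameters, they bound the excess risk of the last SGLD iterate by
$$
(1+\gamma G_K)\,n^{-2\beta/(2\beta+d)}+\varepsilon_{\mathrm{opt}},
$$
up to logarithms. Here $G_K$ accumulates squared gradients along the trajectory and $\varepsilon_{\mathrm{opt}}$ is the optimization error. They obtain the minimax rate by assuming that $\gamma G_K$ is polylogarithmic and $\varepsilon_{\mathrm{opt}}$ is negligible, and their discussion includes bounded $\gamma$. They do not determine which noise levels permit these assumptions.

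The closest general result on temperature that we know is due to Harel et al. (2025). For suitably confined Langevin dynamics, they use the second law of thermodynamics to bound the divergence from initialization by $\gamma$ times the initial loss. A divergence of that size is compatible with minimax estimation as soon as $\gamma\gtrsim m_n$. In physics, thermodynamic uncertainty and response inequalities limit the precision of stochastic systems (Barato and Seifert 2015; Liu et al. 2020; Dechant and Sasa 2020). Related limits are known for cellular sensing (Lang et al. 2014) and physical classifiers (Hasegawa 2026; Aslyamov and Esposito 2026). To our knowledge, none of these works gives a minimax rate for learning at a prescribed temperature.

We obtain such a rate for the last iterate of the diffusion, in the model of Section 2 and under the size restrictions of Assumption 1. Logarithmic factors are suppressed in the following summary.

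- First, we bound the Fisher information of the last iterate by the entropy produced during training. The bound is governed by the size of a perturbation of the loss, and its gradient enters only through a logarithm.
- Second, we deduce a risk lower bound whose temperature-dependent term is $\{\gamma(\gamma+p)^2\}^{-\beta/(\beta+d)}$.
- Third, we attain this bound with a partly frozen ReLU network. The minimax rate is therefore achievable exactly when $p\gtrsim m_n$ and $\gamma(\gamma+p)^2\gtrsim nm_n$.
- Last, for $p\lesssim m_n$ and $\beta>d/2$, we show that the diffusion versions of the two assumptions of Ge, Huang and Wu force a polynomially suboptimal worst-case rate.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their scope. The Supplementary Material contains all proofs.

## 2 Nonparametric Regression with Langevin Dynamics

### 2.1 The Regression Problem

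The sample $\mathcal D_n$ consists of $n$ independent pairs
$$
Y_i=f^*(X_i)+\varepsilon_i,\qquad X_i\sim\mathrm{Unif}[0,1]^d,\qquad \varepsilon_i\sim\mathcal N(0,1),
$$
with $\varepsilon_i$ independent of $X_i$. The target lies in the Hölder ball $\mathcal H=\mathcal H^\beta([0,1]^d,B)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for their empirical versions. The empirical risk is $R_n(f)=\frac12\|f-Y\|_n^2$, and the excess risk is $\frac12\|f-f^*\|_2^2$.

### 2.2 SGLD and Its Diffusion Limit

Let $\{f_w:w\in\mathbb R^p\}$ be a jointly measurable family of predictors. With step sizes $\eta_k$ and independent uniform mini-batches $\mathcal B_k$ of size $b$, SGLD iterates
$$
w_{k+1}=w_k-\eta_k\nabla_wR_{\mathcal B_k}(f_{w_k})+\sqrt{2\eta_k/\gamma}\;\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I_p).\tag{1}
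$$
We study its diffusion limit, allowing an additional penalty $J\ge0$:
$$
dw_t=-\nabla_w\{R_n(f_{w_t})+J(w_t)\}\,dt+\sqrt{2/\gamma}\;d\mathsf B_t,\qquad w_0\sim\mathcal N(0,\sigma_0^2I_p).\tag{2}
$$
Gradients are understood almost everywhere, and the estimator is $f_{w_T}$. A *scheme* is a choice of the family, $J$, $\sigma_0$ and $T$. It may depend on $(n,p,\gamma,\beta,d,B)$, but not on the sample or on $f^*$.

## 3 Theoretical Results

Fix $\nu\ge2$, put $\ell_n=(\log n)^\nu$, and assume throughout that $1\le\gamma,p\le n^\nu$. Constants depend only on $(\beta,d,B,\nu)$, and $n$ is sufficiently large in terms of these quantities. The notation $\widetilde{\mathcal O}$ hides powers of $\log n$, and $|\cdot|$ is the Euclidean norm. Define
$$
\mathcal R(n,p,\gamma)=n^{-2\beta/(2\beta+d)}+p^{-2\beta/d}+\{\gamma(\gamma+p)^2\}^{-\beta/(\beta+d)}.
$$

### 3.1 Excess Risk Lower Bound

**Assumption 1 (Admissible scheme).**

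(i) The maps $w\mapsto f_w(x)$ and $J$ are $e^{\ell_n}$-Lipschitz, and $\max(\sigma_0,\sigma_0^{-1},T)\le e^{\ell_n}$.

(ii) At initialization, $\mathbb E\|f_{w_0}\|_2^2\le\ell_n$ and $\gamma\,\mathbb EJ(w_0)\le(\gamma+p)\ell_n$.

For large enough $\nu$, the Lipschitz condition on $f_w$ covers ReLU networks of polynomial width and polylogarithmic depth whose weights are capped at a polynomial level in the forward pass. All weights may be trainable, and the output need not be truncated.

The main tool is the following inequality. We state it on a torus, where no integrability questions arise, and transfer it to $\mathbb R^p$ in Section A.2.

**Lemma 1 (Response of the last iterate).** *Let $U$ and $V=(V_1,\dots,V_m)$ be smooth functions on a flat torus, with $|V|\le v$ and $\sum_j|\nabla V_j|^2\le\Lambda^2$. Let $\rho_t^\theta$ be the density of*
$$
dw_t=-\nabla(U+\theta\cdot V)\,dt+\sqrt2\,d\mathsf B_t,
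$$
*started from a fixed smooth positive density. Write $\rho_t=\rho_t^0$, and define the entropy production*
$$
\Sigma=\int_0^T\!\!\int|\nabla(\log\rho_t+U)|^2\rho_t\,dw\,dt .
$$
*Then, at $\theta=0$,*
$$
\Big(\int|\nabla_\theta\log\rho_T^\theta|^2\rho_T\Big)^{1/2}\le v\Big[3+\sqrt{\Sigma/2}\,\{1+\log_+(\Lambda^2T/v^2)\}\Big].
$$

Girsanov's theorem bounds the left side by $\Lambda\sqrt{T/2}$, which is the kind of estimate used in trajectory-based analyses. In Lemma 1, $\Lambda$ and $T$ appear explicitly only inside a logarithm. The proof splits a change of potential into a change of mobility and a state-dependent change of time. The estimates for a change of mobility and for a uniform change of time are forms of the thermodynamic uncertainty relation (Liu et al. 2020; Hasegawa 2026). We combine them to handle a change of the potential itself.

**Theorem 1 (Lower bound).** *There are $c,C>0$ such that every scheme satisfying Assumption 1 has*
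$$
\sup_{f^*\in\mathcal H}\mathbb P\Big\{\|f_{w_T}-f^*\|_2^2\ge(\log n)^{-C}\,\mathcal R(n,p,\gamma)\Big\}\ge c .
$$
*If also $\sup_{w,x}|f_w(x)|\le\ell_n$, the conclusion holds with $\gamma(\gamma+p)^2$ replaced by the smaller quantity $\gamma^2(\gamma+p)$.*

The product $\gamma(\gamma+p)^2$ arises as follows, ignoring logarithms. Training produces entropy at most $\gamma+p$, of which $\gamma$ comes from lowering the loss and $p$ from the spreading of the parameters. The same budget limits $\gamma R_n$ along the path, so $\|f_w\|_n^2\lesssim(\gamma+p)/\gamma$. A unit change of the target then changes $\gamma R_n$ by at most $v\asymp\sqrt{\gamma(\gamma+p)}$. Lemma 1 bounds the total Fisher information by $v^2(\gamma+p)$.

### 3.2 A Matching Upper Bound

**Theorem 2 (Attainability).** *For each $(n,p,\gamma)$ there is a scheme satisfying Assumption 1, with $J=0$ and $T\le n^C$, such that*
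$$
\sup_{f^*\in\mathcal H}\mathbb E\|f_{w_T}-f^*\|_2^2\le(\log n)^C\,\mathcal R(n,p,\gamma).
$$
*The model is a ReLU network of constant depth and size at most $n^C$, in which $p$ biases are trainable and all other weights are frozen. The same bound holds for the last iterate of (1), for every batch size and all step sizes with $\sum_k\eta_k=T$ and $\max_k\eta_k\le n^{-C}$.*

The network estimates basis coefficients one at a time. Each estimate follows a random walk whose steps are biased by the data. The norm of a group of auxiliary parameters serves as a clock that makes the steps irreversible. The clock is driven either by a decrease of the loss or by the outward drift of Brownian motion in high dimension.

Programming a network so that training executes an algorithm is an idea of Abbe and Sandon (2020) and Abbe et al. (2021). Our mechanism also draws on the Brownian computers of Bennett (1982) and on Hopfield's (1974) use of dissipation to improve accuracy.

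Comparing the terms of $\mathcal R$ gives the critical noise level.

**Corollary 1 (Critical inverse temperature).** *Admissible schemes with worst-case risk $\widetilde{\mathcal O}(n^{-2\beta/(2\beta+d)})$ exist if and only if*
$$
m_n=\widetilde{\mathcal O}(p)\qquad\text{and}\qquad nm_n=\widetilde{\mathcal O}\{\gamma(\gamma+p)^2\}.
$$
*If $p=m_n$ up to logarithmic factors, the smallest such $\gamma$ is, up to logarithmic factors,*
$$
\gamma_n^*=\begin{cases}n^{2\beta/(2\beta+d)},&\beta\le d/2,\\[2pt] n^{2(\beta+d)/\{3(2\beta+d)\}},&\beta\ge d/2.\end{cases}
$$

**Remark 1.** Always $\gamma_n^*\le\sqrt n$, far below the usual calibration $\gamma\asymp n$. Additional parameters can replace cooling: bounded $\gamma$ suffices exactly when $p\gtrsim n^{(\beta+d)/(2\beta+d)}$, up to logarithms. For example, take $\beta=d=1$ and $p\asymp n^{1/3}$. The rate $n^{-2/3}$ then needs $\gamma\gtrsim n^{4/9}$, and the best rate at bounded $\gamma$ is $n^{-1/3}$.

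### 3.3 Consequences for SGLD Guarantees

The full-gradient, continuous-time counterpart of $G_K$ in Ge, Huang and Wu (2026) is
$$
G=\int_0^T\mathbb E\big[\|\nabla_wR_n(f_{w_t})\|_\infty^2\,\big|\,\mathcal D_n\big]\,dt .
$$
Their conditions on approximation and optimization error imply the second requirement in (3) below.

**Corollary 2 (Cost of the cumulative-gradient condition).** *Consider a sequence of admissible schemes with $J=0$ and $p=\widetilde{\mathcal O}(m_n)$. Suppose that, for each of the two constant targets $f^*=\pm B$,*
$$
\gamma G=\widetilde{\mathcal O}_{\mathbb P}(1)\qquad\text{and}\qquad\mathbb E[R_n(f_{w_T})\mid\mathcal D_n]\le R_n(f^*)+o_{\mathbb P}(1).\tag{3}
$$
*Then $\gamma=\widetilde{\mathcal O}(m_n)$, and the worst-case risk over $\mathcal H$ is at least $n^{-3\beta d/\{(\beta+d)(2\beta+d)\}}$ up to logarithmic factors. For $\beta>d/2$, this exceeds the minimax rate by a power of $n$.*

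This does not contradict their theorem, which is an implication. It shows that, for $\beta>d/2$, no admissible diffusion of their size can both satisfy these conditions and be minimax over the Hölder ball.

The next result carries Theorem 1 over to SGLD with sufficiently small steps.

**Proposition 1 (Small steps).** *Fix the sample, $\gamma$, $\sigma_0$, $T$ and a ReLU network with capped weights, and let $J=0$. For any batch size, as $\max_k\eta_k\to0$ with $\sum_k\eta_k=T$, the last iterate of (1) converges in total variation to $w_T$ in (2).*

## 4 Conclusion

Under Assumption 1, the effect of injected noise on the best attainable risk is governed by $\gamma(\gamma+p)^2$. At the customary network size, constant noise is too strong for minimax estimation, while the usual Gibbs calibration is polynomially colder than necessary.

The lower bound concerns the last iterate at a fixed temperature. It does not cover trajectory averages, active gradient clipping or large steps, and Proposition 1 does not quantify how small the steps must be. The matching network is designed for the purpose. Whether a conventional, fully trainable architecture can be minimax near $\gamma_n^*$ remains open.

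# Supplementary Material

## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

Write $\rho=\rho_t$, $\xi=\log\rho+U$, $\mathsf Lu=\operatorname{div}(\nabla u+u\nabla U)$ and $\|g\|_t^2=\int|g|^2\rho_t$. Then
$$
\partial_t\rho=\mathsf L\rho=\operatorname{div}(\rho\nabla\xi),\qquad \mathsf L(g\rho)=\operatorname{div}(\rho\nabla g+g\rho\nabla\xi).\tag{4}
$$
Suppose that a possibly vector-valued $g$ satisfies, componentwise,
$$
\partial_t(g\rho)=\mathsf L(g\rho)+s\rho+\operatorname{div}(Z\rho).\tag{5}
$$
Differentiate $\int|g\rho|^2/\rho$ and integrate by parts. The two terms containing $\nabla\xi$ cancel, leaving
$$
\frac d{dt}\|g\|_t^2=-2\|\nabla g\|_t^2+2\int g\cdot s\,\rho-2\int\nabla g\cdot Z\,\rho\le2\|g\|_t\|s\|_t+\tfrac12\|Z\|_t^2 .
$$
Hence, for $t_0\le t_1$,
$$
\|g\|_{t_1}\le\|g\|_{t_0}+\Big(\tfrac12\int_{t_0}^{t_1}\|Z\|_t^2\,dt\Big)^{1/2}+\int_{t_0}^{t_1}\|s\|_t\,dt.\tag{6}
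$$
We apply (6) three times.

First, $g=t\,\partial_t\log\rho$ solves (5) with $s=0$ and $Z=\nabla\xi$, and vanishes at time zero. Thus
$$
\|\partial_t\log\rho\|_t\le t^{-1}\sqrt{\Sigma/2}.\tag{7}
$$

Second, the score $h=\nabla_\theta\log\rho_t^\theta|_{\theta=0}$ solves (5) with $s=0$ and $Z=\nabla V$, and also vanishes at time zero. Therefore $\|h\|_t\le v$ for $t\le t_0:=v^2/\Lambda^2$. This proves the lemma if $T\le t_0$.

Third, take $g=h+V$. By (4),
$$
\operatorname{div}(\rho\nabla V)=\mathsf L(V\rho)-\operatorname{div}(V\rho\nabla\xi).
$$
So $g$ solves (5) with $s=V\partial_t\log\rho$ and $Z=-V\nabla\xi$, neither of which contains $\nabla V$. Applying (6) on $[t_0,T]$ and using (7) gives
$$
\|g\|_T\le2v+v\sqrt{\Sigma/2}+v\sqrt{\Sigma/2}\,\log(T/t_0).
$$
Finally, $\|h\|_T\le\|g\|_T+v$. ∎

### A.2 Estimates on $\mathbb R^p$

Dividing $w$ by $\sigma_0$ and time by $\gamma\sigma_0^2$ turns (2) into
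$$
dw_t=-\nabla U(w_t)\,dt+\sqrt2\,d\mathsf B_t,\qquad w_0\sim\mathcal N(0,I_p),\tag{8}
$$
with $U=\gamma(R_n+J)$. We use these units for the rest of Section A.

**Lemma 2.** *Consider (8) on $[0,T]$, and let $\Lambda\ge\max(2,p,T)$.*

*(a) If $U\ge0$ is $\Lambda$-Lipschitz, then with probability at least $199/200$,*
$$
\sup_{t\le T}|w_t|\le C\Lambda^2\qquad\text{and}\qquad\sup_{t\le T}U(w_t)\le C\{\mathbb EU(w_0)+p\log\Lambda\}.
$$

*(b) Let $U_\theta=U+\theta\cdot V$ for $\theta\in[-\delta,\delta]^m$, where $m\le\Lambda$. Suppose that all $U_\theta$ and $V_j$ are $\Lambda$-Lipschitz, $|V|\le v$ with $v\ge1$, and $\mathbb EU_\theta(w_0)-\inf U_\theta\le F$. Give $\theta$ the prior density $\prod_j\delta^{-1}\cos^2\{\pi\theta_j/(2\delta)\}$. Then every estimator $\hat\theta(w_T)$ with values in the cube satisfies*
$$
\mathbb E|\hat\theta-\theta|^2\ge\frac{m^2}{\mathcal I+\pi^2m/\delta^2},\qquad\mathcal I=Cv^2(F+p\log\Lambda)\log^2\Lambda .
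$$

*(c) Let $U$ be locally Lipschitz with gradient of at most linear growth, and put $\mathcal A=\int_0^T\mathbb E|\nabla U(w_t)|^2dt$. Then*
$$
\mathbb EU(w_0)-\mathbb EU(w_T)\le\mathcal A+p\log\big(\sqrt{1+2T}+\sqrt{T\mathcal A}\big).
$$

*Proof.* (a) Let $E_0=1000\,\mathbb EU(w_0)$, and take a time grid of mesh $c\Lambda^{-7}$. By Markov's inequality and Doob's $L^4$ inequality, each of the following fails with probability at most $10^{-3}$:

- $U(w_0)\le E_0$;
- $\sup_t|w_t|\le C\Lambda^2$;
- the path moves by at most $1/\Lambda$ on every grid interval.

The measure $e^{-U}dw$ is invariant for (8). On $\{U\le E_0\}$, the initial density is at most $1\le e^{E_0-U}$. Thus, for every $t$ and $E_1$,
$$
\mathbb P\{U(w_0)\le E_0,\ |w_t|\le C\Lambda^2,\ U(w_t)\ge E_1\}\le e^{E_0-E_1}(2C\Lambda^2)^p .
$$
Take $E_1=E_0+C'p\log\Lambda$ and sum over the $\mathcal O(\Lambda^8)$ grid points.

For (b) and (c) we approximate by tori. Compose each function with the coordinatewise triangle wave of period $4k$ that equals the identity on $[-k,k]$, and mollify at scale $1/k$. This operation is linear and preserves range, Lipschitz and growth bounds. The gradients converge almost everywhere as $k\to\infty$. Since $w_t$ has a density, Girsanov's theorem and dominated convergence show that the path laws converge in total variation. All moments are bounded uniformly in $k$. It therefore suffices to prove the inequalities on the torus, up to $o(1)$.

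Let $\mathrm{Ent}$ denote differential entropy. Projection to the torus does not increase entropy, and $\mathrm{Ent}(\rho_0)\to\frac p2\log(2\pi e)$. The Gaussian maximizes entropy for a given second moment, so
$$
\mathrm{Ent}(\rho_T)-\mathrm{Ent}(\rho_0)\le\tfrac p2\log(\mathbb E|w_T|^2/p)+o(1)\le p\log\big(\sqrt{1+2T}+\sqrt{T\mathcal A}\big)+o(1).\tag{9}
$$

(b) Differentiating $\int\rho(\log\rho+U_\theta)$ shows that
$$
\Sigma=\mathbb EU_\theta(w_0)-\mathbb EU_\theta(w_T)+\mathrm{Ent}(\rho_T)-\mathrm{Ent}(\rho_0).
$$
By (9) and $\mathcal A\le\Lambda^2T$, this is at most $F+Cp\log\Lambda$. Lemma 1 then bounds the trace of the Fisher information by $\mathcal I$ at every $\theta$.

The van Trees inequality (Gill and Levit 1995) states that $\mathbb E(\hat\theta_j-\theta_j)^2\ge1/\{\mathbb EI_j(\theta)+\pi^2/\delta^2\}$. Here $I_j$ is the Fisher information for $\theta_j$, and $\pi^2/\delta^2$ is that of the prior. Sum over $j$ and apply Cauchy–Schwarz.

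(c) Integration by parts gives
$$
\frac d{dt}\{\mathbb EU(w_t)+\mathrm{Ent}(\rho_t)\}=\int|\nabla\log\rho_t|^2\rho_t-\mathbb E|\nabla U(w_t)|^2\ge-\mathbb E|\nabla U(w_t)|^2 .
$$
Integrate in time and use (9). ∎

Combining a Fisher-trace bound with the van Trees inequality is a standard method in constrained estimation; see Barnes et al. (2020).

### A.3 Proof of Theorem 1

It suffices to treat the three terms of $\mathcal R$ separately. The first is classical: for every estimator, some $f^*\in\mathcal H$ gives squared $L^2$ error at least $cn^{-2\beta/(2\beta+d)}$ with probability bounded away from zero (Stone 1982).

**Truncation.** By Markov's inequality, with probability at least $3/4$ the design and errors satisfy
$$
\|\varepsilon\|_n\le C,\qquad\mathbb E[\|f_{w_0}\|_n^2\mid X_1,\dots,X_n]\le C\ell_n.\tag{10}
$$
Condition on such values. Then $\|Y\|_n\le C$ for every $f^*\in\mathcal H$.

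Set $M^2=C'(\gamma+p)\ell_n/\gamma$, and let $\Pi$ be the projection onto the $\|\cdot\|_n$-ball of radius $M$. Define
$$
\widetilde U=\tfrac\gamma2\|\Pi f_w-Y\|_n^2+\gamma J .
$$
Lemma 2 applies to $\widetilde U$ with $\Lambda=e^{C\ell_n}$ and $\mathbb E\widetilde U(w_0)\le C(\gamma+p)\ell_n$.

On the open set $\{\|f_w\|_n<M\}$ we have $\widetilde U=U$, and outside it $\widetilde U\ge\gamma M^2/8$. For large $C'$, Lemma 2(a) shows that the truncated diffusion stays in this set with probability at least $199/200$. The original and truncated diffusions are therefore within $1/200$ in total variation.

**The term $p^{-2\beta/d}$.** The preceding argument also gives $\mathbb P(|w_T|\le e^{C\ell_n})\ge1/2$ for every $f^*$. The predictors indexed by this ball have an $\epsilon$-net in $L^2$ of log-cardinality at most $Cp\{\ell_n+\log(1/\epsilon)\}$.

By the Varshamov–Gilbert construction, $\mathcal H$ contains $\exp(c\epsilon^{-d/\beta})$ functions at mutual distance greater than $4\epsilon$. For $\epsilon=(C''p\ell_n)^{-\beta/d}$ with $C''$ large, one of them is at distance at least $\epsilon$ from all these predictors.

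**The temperature term.** Divide the cube into $m$ equal cells. Let $\psi_1,\dots,\psi_m$ be rescaled copies of a smooth bump, one per cell, with $\|\psi_j\|_2=1$. For $\delta=cm^{-\beta/d-1/2}$, every function $\sum_j\theta_j\psi_j$ with $\theta\in[-\delta,\delta]^m$ lies in $\mathcal H$. Choose the smallest $d$th power $m$ such that
$$
m/\delta^2\ge C''\gamma(\gamma+p)^2\ell_n^4.
$$

If $m>m_n$, the first term of $\mathcal R$ already gives the required bound. Otherwise, Bernstein's inequality gives $\max_j\|\psi_j\|_n^2\le2$ with probability tending to one. Condition on a design and errors satisfying this bound and (10). This event has probability at least $1/2$ and is independent of $\theta$.

Up to an additive constant, the truncated potential is affine in $\theta$, with $V_j=-\gamma\langle\Pi f_w,\psi_j\rangle_n$. The bumps have disjoint supports, so $|V|^2\le2\gamma^2M^2$. Lemma 2(b) thus applies with
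$$
\mathcal I\le C\gamma^2M^2(\gamma+p)\ell_n^3\le m/\delta^2.\tag{11}
$$

Let $\hat\theta_j$ be $\langle f_{w_T},\psi_j\rangle$ clipped to $[-\delta,\delta]$. For the truncated diffusion, $\mathbb E|\hat\theta-\theta|^2\ge m\delta^2/11$. Since $|\hat\theta-\theta|^2\le4m\delta^2$, the event $|\hat\theta-\theta|^2\ge m\delta^2/22$ has probability at least $1/88$. For the original diffusion its probability is at least $1/88-1/200$.

Finally, $\|f_{w_T}-f^*\|_2^2\ge|\hat\theta-\theta|^2$, and
$$
m\delta^2\asymp\{\gamma(\gamma+p)^2\ell_n^4\}^{-\beta/(\beta+d)}.
$$
Removing the conditioning and choosing one $\theta$ proves the first claim. If $|f_w|\le\ell_n$, no truncation is needed and we may take $M=\ell_n$ in (11). Choosing $m$ accordingly proves the second claim. ∎

### A.4 Proof of Corollary 2

Let $\bar f=\mathbb Ef_{w_0}$. For each design, $\|\bar f-f^*\|_n\ge B$ for at least one of the targets $\pm B$. Fix a target for which this holds with probability at least $1/2$. By Jensen's inequality,
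$$
\mathbb E[R_n(f_{w_0})\mid\mathcal D_n]-R_n(f^*)\ge\tfrac12\|\bar f-f^*\|_n^2-\langle\bar f-f^*,\varepsilon\rangle_n .
$$
Given the design, the last term is centered Gaussian with standard deviation $\|\bar f-f^*\|_n/\sqrt n$. So the right side is at least $B^2/4$ with probability at least $1/2-o(1)$.

By (3), there is then a sample for which $\gamma G=\widetilde{\mathcal O}(1)$ and training lowers the expected empirical risk by at least $B^2/8$. For that sample, $\mathcal A\le p\gamma G=\widetilde{\mathcal O}(p)$. Lemma 2(c) gives $\gamma B^2/8=\widetilde{\mathcal O}(p)$.

Hence $\gamma(\gamma+p)^2=\widetilde{\mathcal O}(m_n^3)$, and Theorem 1 gives the stated rate. Its exponent is smaller than $2\beta/(2\beta+d)$ exactly when $\beta>d/2$. ∎

## B Proof of Proposition 1

Divide time by $\gamma$, so that the drift is $-\nabla U$ with $U=\gamma R_n$ and the noise is $\sqrt2\,d\mathsf B$. Let $\bar G$ bound the rescaled per-sample gradients, and let $\eta$ be the largest step, with $\eta\bar G^2\le1$.

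Let $g,g'$ be independent mini-batch gradients at the same point. The $\chi^2$-divergence of one SGLD transition from the full-gradient transition is
$$
\mathbb E\exp\{\eta_k(g-\nabla U)\cdot(g'-\nabla U)/2\}-1\le C\eta_k^2\bar G^4,
$$
because the exponent is centered and bounded by $2\eta_k\bar G^2$. Sum these terms by the chain rule for relative entropy.

Next compare the diffusion with the interpolated full-gradient scheme by Girsanov's theorem, as in Dalalyan (2017). By Pinsker's inequality, the total variation distance between the two last iterates is at most
$$
C\bar G^2\sqrt{T\eta}+C\Big(\int_0^T\mathbb E|\nabla U(w_t)-\nabla U(w_{\lfloor t\rfloor})|^2dt\Big)^{1/2}.\tag{12}
$$
Here $\lfloor t\rfloor$ is the preceding grid time, and the expectation is under the diffusion. The gradient is bounded and continuous almost everywhere, and $w_t$ has a density. Thus (12) tends to zero by dominated convergence. ∎

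## C Proof of Theorem 2

We use the time units of Section B. We first build and analyze a smooth model, and then convert it to a ReLU network.

### C.1 Parameters and a Random Walk

Partition the cube into equal dyadic cells, and take an orthonormal basis of polynomials of degree less than $\beta$ on each. Mix corresponding polynomials across cells by a normalized Hadamard matrix. This gives orthonormal functions $\varphi_1,\dots,\varphi_m$ with $\sup|\varphi_j|\le C_\varphi$, independently of $m$.

With $\theta_j=\langle f^*,\varphi_j\rangle$, we have $|\theta|\le B$. Taylor's theorem gives $\|f^*-\sum_j\theta_j\varphi_j\|_2^2\le Cm^{-2\beta/d}$.

Put $\kappa=\sqrt{(\log n)/n}$ and $E=\max(\gamma,p/C_1)$, with $C_1$ a large constant. Choose
$$
m\asymp(\log n)^{-4}\min\{m_n,\ p,\ (\gamma E^2)^{d/(2\beta+2d)}\}.
$$
If the right side is below the smallest available value of $m$, the zero predictor already proves the theorem. Otherwise it suffices to obtain risk $\mathcal O(m^{-2\beta/d})$.

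Let $N\asymp n^{C_*}$ be a power of two, with $C_*$ large, and set $H=30\log N$. Choose powers of two
$$
K\asymp\log N,\qquad\lambda\asymp\min(\sqrt{\gamma E},\,c_1/\kappa),\qquad\Delta\asymp C_2\Big(\kappa+\frac{\sqrt m\,\log n}{\lambda\sqrt E}\Big).
$$
Here $K/\log N$ is large, $c_1$ is small, and $C_2$ is then taken large. The choice of $m$ gives $m\Delta^2=o(m^{-2\beta/d})$.

Let $\Delta_0\ge\max(B,1)$ be a fixed power of two, and put $\Delta_l=2^{-l}\Delta_0$. For each $j$, consider a walk $\vartheta$ started at zero, with one epoch for each $l$ such that $\Delta_l\ge\Delta$. Define
$$
\lambda_l=\min(\lambda,1/\Delta_l),\qquad h_l=\lambda_l\Delta_l^2/K,\qquad b_l=\lambda_l\Delta_l/8 .
$$
Epoch $l$ consists of $K/b_l^2$ steps of size $\pm h_l$.

**Lemma 3.** *Suppose that, given the past, the log-odds of an upward step in epoch $l$ are within $b_l$ of $\lambda_l(\theta_j-\vartheta)$. Then, with probability $1-\mathcal O(N^{-3})$, we have $|\vartheta-\theta_j|\le2\Delta_l$ throughout every epoch $l$, and the final value $\hat\theta_j$ satisfies $|\hat\theta_j-\theta_j|\le\Delta$.*

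*Proof.* Let $y=|\vartheta-\theta_j|$, and suppose that $y\le\Delta_l$ when epoch $l$ starts. While $y\ge\Delta_l/4$, the walk moves toward $\theta_j$ with log-odds at least $b_l$. In that region, $\exp(b_ly/h_l)$ is a supermartingale. Any one excursion therefore rises by $\Delta_l/8$ with probability at most $e^{-K/64}$.

In the same region, the drift of $y$ is at most $-h_lb_l/3$ per step. Over the epoch these drifts add up to at most $-8\Delta_l/3$. By Azuma's inequality, the walk reaches $y<\Delta_l/4$ except with probability $e^{-cK}$.

A union bound over excursions shows that $y\le9\Delta_l/8$ throughout the epoch and $y\le\Delta_l/2$ at its end. Induction on $l$ finishes the proof. ∎

List the steps of the $m$ walks, one walk after another, as *stages* $s=1,\dots,S$. From now on, $j(s)$, $\lambda_s$, $h_s$ and $b_s$ denote the coefficient and parameters of stage $s$. For large $C_2$,
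$$
SH\le Cm\log^2n\,\{\log n+(\lambda\Delta)^{-2}\}\le E .
$$

Let $\mathbb G_s=o_s+2h_s\mathbb Z$, where $o_s$ is the sum of the step lengths of walk $j(s)$ through stage $s$. Within a walk, the lengths are nonincreasing powers of two. Step $s$ therefore starts midway between two adjacent points of $\mathbb G_s$ and ends at one of them. All values lie in $h_*\mathbb Z$, where $h_*=\min_sh_s$.

### C.2 The Model

Write $w=(z,v)\in\mathbb R^D\times\mathbb R^m$, leaving any other parameters unused. We call $r=|z|$ the *clock* and $v_j$ the $j$th *register*. Set
$$
\varrho=N^5,\qquad t_1=N^8,\qquad L=N^{10},\qquad T=N^{25},\qquad\sigma_0=1/N,\qquad\Gamma=C_3E,
$$
with $C_3$ large. A register near $L\vartheta$ represents the value $\vartheta$.

All profiles below are smooth, with polynomially bounded first and second derivatives. A transition between 0 and 1 over an interval of length $\ell$ is monotone, with slope at most $2/\ell$ in absolute value.

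**The drive.** There are two cases.

- If $E>\gamma$, take $D=\lceil20\Gamma\rceil+1$ and $\tau\equiv0$. Choosing $C_1\ge50C_3$ ensures $D+m\le p$.
- If $E=\gamma$, take $D=3$. Let $\tau(r)$ be constant near zero, have slope $-8$ on $[1/2,5\Gamma]$, and vanish beyond $5\Gamma+1$, with slope in $[-8,0]$ everywhere.

**Clock profiles.** The envelope $e(r)$ rises from 0 to 1 on $[\Gamma,2\Gamma]$ and returns to 0 on $[3\Gamma,4\Gamma]$. The output switch $\zeta(r)$ rises from 0 to 1 on $[4\Gamma,5\Gamma]$.

Put $r_s=2\Gamma+4H(s-1)$, so that $r_{S+2}\le3\Gamma$. Stage $s$ occupies $[r_s,r_s+4H]$ and has two profiles.

- The gate $g_s$ rises from 0 to 1 on the first quarter of this interval and returns to 0 on the last quarter.
- The barrier $k_s$ takes values in $[0,50H]$, is supported in the second half, and has slope 40 on $[r_s+2H+1,r_s+3H]$.

**Register profiles.** We call the points of $L\mathbb G_s$ the *doors* of stage $s$. The following functions are specified for $|v_j|\le4\Delta_0L$ and cut off smoothly outside a constant multiple of that range.

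- The door profile $\delta_s$ is a nondecreasing function of the distance to the nearest door. It is 0 up to distance $N$ and 1 from distance $2N$.
- The latch $W$ is a nondecreasing function of the distance to $Lh_*\mathbb Z$. It vanishes up to $\varrho$, has slope 4 on $[\varrho+1,\varrho+H]$, and is constant, of size $\mathcal O(H)$, beyond $\varrho+H+1$.
- Between adjacent doors with midpoint $L\vartheta$, the query profile $a_s$ is $\operatorname{sign}(v_j-L\vartheta)$ times a cutoff. The cutoff is 0 within $2\varrho$ of the midpoint and doors, and 1 beyond distance $3\varrho$ from them. On this interval, put $\tilde a_s=\vartheta a_s$.

Define the control potential
$$
\begin{aligned}
\Psi={}&\tau(r)+C_4E\,e(r)+\sum_j\Big\{1-\sum_{s:j(s)=j}g_s(r)\Big\}W(v_j)\\
&+\sum_s\Big\{k_s(r)\delta_s(v_{j(s)})+\tfrac12\lambda_sg_s(r)\tilde a_s(v_{j(s)})\Big\}.
\end{aligned}
$$
Since $\lambda\lesssim E$ and $mH\le E$, a large $C_4$ gives $0\le\Psi\lesssim\Gamma$ everywhere and $\Psi\ge E$ for $r\in[2\Gamma,3\Gamma]$.

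**The output.** Let $t(x)$ be the fractional part of $Nx_1$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi=1$ on $[1,\infty)$. Put
$$
\begin{aligned}
Q(x,y)&=\chi\big(n\{y+1-4t(x)\}\big)\,\mathbf 1\{t(x)<\tfrac12\},\\
\psi(x)&=\mathbf 1\{\tfrac12\le t(x)<\tfrac34\}-\mathbf 1\{t(x)\ge\tfrac34\}.
\end{aligned}
$$
These functions have disjoint supports. For $|y|\le1/2$, the average of $Q$ over $t$ is $y/2$, while $Q^2$ is nearly independent of $y$.

Let $F_v=\omega(|v|^2/L^2)\sum_j(v_j/L)\varphi_j$, where the cutoff $\omega$ is 1 up to $(B+2)^2$ and 0 beyond $(B+3)^2$. With $A=2C_\varphi\lambda/\gamma$ and $c_0=C_5\sqrt m\,\kappa$, the model is
$$
\begin{aligned}
f_w(x)={}&Ae(r)\,Q\Big(x,\sum_s\frac{\lambda_s}{\gamma A}\,g_s(r)a_s(v_{j(s)})\varphi_{j(s)}(x)\Big)\\
&+\sqrt{4\Psi/\gamma+c_0^2}\;\psi(x)+\zeta(r)F_v(x).
\end{aligned}\tag{13}
$$
The first term queries the data, the second implements $\Psi$, and the third reports the estimate. For large $C_*$, the quantities $n$, $p$, $\Gamma$, $1/h_*$ and $\sup|f_w|$ are all at most $N^{1/10}$.

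### C.3 The Empirical Potential

With probability $1-\mathcal O(N^{-3})$, the following hold simultaneously for all $j$, all $u\in\mathbb R^m$, and all $q=Q(\cdot,a\varphi_j)$ with $|a|\le1/(2C_\varphi)$:
$$
\begin{gathered}
\langle q,Y\rangle_n=a\theta_j/2+\mathcal O(\kappa),\qquad\|q\|_n^2=\|\mathbf 1\{t<\tfrac12\}\|_n^2+\mathcal O(\kappa^2),\\
\|\psi\|_n^2=\tfrac12+\mathcal O(\kappa),\qquad|\langle\psi,Y\rangle_n|+|\langle\psi,\varphi_j\rangle_n|=\mathcal O(\kappa),\\
\|Y\|_n\le C,\qquad\max_i|Y_i|\le n,\qquad\Big\|\sum_ju_j\varphi_j\Big\|_n\le C|u| .
\end{gathered}\tag{14}
$$
To see this, note that each period of $t(x)$ lies within one cell. Treating $t(x)$ as an independent uniform variable therefore changes the expectations by at most $n^CN^{-\min(\beta,1)}\le1/n$.

The $\mathcal O(\kappa)$ bounds follow from sub-Gaussian concentration. The $\mathcal O(\kappa^2)$ bound follows from Bernstein's inequality, since $\mathbf 1\{t<\frac12\}-q^2$ lies in $[0,1]$ and has mean $\mathcal O(1/n)$. A grid of mesh $n^{-3}$ gives uniformity in $a$. The last bound holds when every cell contains at most twice its expected number of points, by equivalence of norms on polynomials.

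Fix a sample satisfying (14), and write $c=(4\Psi/\gamma+c_0^2)^{1/2}$. The derivative of $U=\gamma R_n$ through $\Psi$ is
$$
U_\Psi=2\|\psi\|_n^2+2\langle\psi,\zeta F_v-Y\rangle_n/c .
$$
For large $C_5$, we have $U_\Psi\in[1/2,2]$ everywhere. For $r\in[2\Gamma,3\Gamma]$ we have $c\ge2$ and $\zeta=0$, so $U_\Psi=1+\mathcal O(\kappa)$.

The clock has drift $(D-1)/r-\partial_rU$. Its *drive* $(D-1)/r-U_\Psi\tau'$ is nonnegative, is at least 4 on $(0,5\Gamma]$, and is at most 17 on $[2\Gamma,3\Gamma]$.

The derivative of $U$ with respect to $e$ is $\mathcal O(\gamma A^2+\gamma A+E)=\mathcal O(E)$. With respect to $\zeta$ it is $\mathcal O(\gamma+\gamma c\sqrt m\kappa)=\mathcal O(E)$. For large $n$, these constants do not depend on $C_3$. A large $C_3$ therefore makes the forces on the clock due to $e'$ and $\zeta'$ at most 1. The force on any register due to $F_v$ is at most $N/L$.

When the clock is in the middle half of stage $s$, the first term of (13) contributes to $U$ a function of $v_j$ alone, where $j=j(s)$. By (14) and $\gamma A^2\kappa^2\lesssim\lambda\kappa$, this function is
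$$
\text{constant}-\tfrac12\lambda_s\theta_ja_s(v_j)+\mathcal O(\lambda\kappa),\tag{15}
$$
with the error bounded uniformly in $v_j$.

### C.4 The Dynamics

Call an event *negligible* if its probability is $\mathcal O(N^{-3})$. We discard $\mathcal O(S)$ such events. We use two elementary facts about a process $dy=b_t\,dt+\sqrt2\,d\mathsf B_t$ with adapted drift. Both may be applied up to a stopping time.

**Confinement.** If $y_0\le0$ and $b_t\le-1$ whenever $0\le y\le H-2$, then reaching $H-2$ within time $T$ is negligible. Indeed, $(e^y-1-y)\mathbf 1\{y>0\}$ has drift at most 1 until then, so the probability is at most $CTe^{-H}$.

**Inward drift.** If the drift always points toward zero or vanishes, then $|y|$ can increase by at most the oscillation of $\sqrt2\,\mathsf B$. Over a given window of length $t_1$, an oscillation above $\varrho/2$ is negligible.

For $s\le S+1$, let $T_s$ be the first time the clock reaches $r_s+2H$. On $[r_s+H,r_s+2H]$ its drift is at least 4. By confinement, it does not return to $r_s+H$ after $T_s$.

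Confinement also applies to a register that starts within $\varrho$ of a point of $Lh_*\mathbb Z$. It stays within $\varrho+H$ of that point while the clock is outside that register's stages. We use this from time zero and again after the register's last stage.

We now show by induction that, at time $T_s$, register $j=j(s)$ is within $2\varrho$ of $L\vartheta$, where $\vartheta$ is the current value of walk $j$. Initially $|w_0|\le1$, outside a negligible event. The registers start with inward drift and stay in $[-\varrho,\varrho]$, where $a_1=0$, for a time $N$ or until $T_1$. Meanwhile the clock has drift at least 3. Thus $T_1\le N$, and the claim holds for $s=1$.

**Phase I: choosing a door.** Start at $T_s$, and run until $v_j$ is at distance $2N$ from a door. Until then $\delta_s=1$, so the clock has drift at most $17-20$ on the barrier. By confinement it remains in the middle half of the stage, where the latch on $v_j$ is off.

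Put $u=\lambda_s(\theta_j-\vartheta)$, and suppose that $|u|\le2$. By (15) and $U_\Psi=1+\mathcal O(\kappa)$, the drift of $v_j$ is $-P'(v_j)+b_t$, where the deterministic function $P$ and the adapted remainder satisfy
$$
P=-\tfrac u2a_s+\mathcal O(\lambda\kappa),\qquad|b_t|\le\bar b(v_j):=C\lambda\kappa|a_s'(v_j)|.
$$
The integral of $\bar b$ between the two doors is $\mathcal O(\lambda\kappa)$.

Let $v^0$ be the starting point, and set $\bar P(y)=P(y)+|\int_{v^0}^y\bar b|$. The function $\Phi$ defined by
$$
\Phi(v^0)=0,\qquad\Phi'(y)=\int_{v^0}^ye^{\bar P(y)-\bar P(y')}dy'
$$
is $\mathcal O(L^2)$, and $\Phi(v_j)$ has drift at least 1. The phase thus has expected duration $\mathcal O(L^2)$, and a duration above $L^2N^3$ is negligible.

Next, let $S_\pm'(y)=\exp\{P(y)\pm\int_{v^0}^y\bar b\}$. Then $S_+(v_j)$ is a submartingale and $S_-(v_j)$ is a supermartingale. By optional stopping, the log-odds of choosing the right door lie, up to $\mathcal O(N^{-3})$, between the two values
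$$
\log\frac{\int_{\text{left of }v^0}S_\pm'}{\int_{\text{right of }v^0}S_\pm'}=u+\mathcal O\Big(\lambda\kappa+\frac{\varrho}{h_sL}\Big)=u+\mathcal O(\lambda\kappa).\tag{16}
$$
Since $b_s\ge\min(1,\lambda\Delta)/8$, the error is at most $b_s$ for small $c_1$ and large $C_2$. All estimates in this phase hold conditionally on the past at $T_s$.

**Phase II: advancing the clock.** Let $L\vartheta'$ be the chosen door, and put $j'=j(s+1)$ if $s<S$. Consider the next $t_1$ units of time, stopped at $T_{s+1}$. During this period $k_{s+1}=0$.

Within distance $\varrho$ of $L\vartheta'$, the latch and query profiles acting on $v_j$ vanish. Its only drift comes from $k_s\delta_s$ and points toward the door. Hence $v_j$ remains within $2N+\varrho/2<\varrho$ of the door.

If $j'\ne j$, then $v_{j'}$ starts within $\varrho+H$ of zero. Within distance $2\varrho$ it feels only the inward force of its latch, so it remains there.

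By the reflection principle, $v_j$ hits the door within time $t_1/2$, except with probability $\mathcal O(N/\sqrt{t_1})$. It then stays within distance $N$ of the door for a further time $N$, outside a negligible event. During that time $\delta_s$, $W(v_j)$ and the relevant query profiles all vanish. The term $-g_{s+1}(r)W(v_{j'})$ can only push the clock forward, because $g_{s+1}'\ge0$ before $T_{s+1}$.

The clock therefore has drift at least 4, and it covers the remaining distance of at most $5H$. This completes the induction. It also leaves register $j$ within $\varrho$ of its new value, as required when $s$ is its last stage.

If a discarded event occurs or $|u|>2$, continue the walks using independent randomness and the exact log-odds $u$. By (16), the resulting walks satisfy Lemma 3. Outside negligible events, that lemma gives $|u|\le2$ and $|\vartheta|\le3\Delta_0$ at every stage, so the continuation is never used.

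We conclude that $T_{S+1}\le N+S(L^2N^3+t_1)\le T/2$. From then until $T$,
$$
|v_j-L\hat\theta_j|\le\varrho+H\qquad\text{and}\qquad|\hat\theta_j-\theta_j|\le\Delta\qquad\text{for all }j.
$$

**The terminal time.** We still need $\Psi=0$ at time $T$. After $T_{S+1}$ the clock has nonnegative drift, so
$$
r_T\ge\max_{T-t_1\le t\le T}\sqrt2\,(\mathsf B_T-\mathsf B_t),
$$
where $\mathsf B$ is its driving Brownian motion. Thus $r_T>5\Gamma+1$, except with probability $\mathcal O(\Gamma/\sqrt{t_1})$.

Let $y=v_j-L\hat\theta_j$, and suppose that $y_T\ge\varrho$. While $y>0$, its drift is at most $N/L\le1/t_1$. The oscillation bound then shows that $y>0$ throughout $[T-t_1,T]$. Consequently
$$
y_T\le\varrho+H+1+\min_{T-t_1\le t\le T}\sqrt2\,(\mathsf B_T-\mathsf B_t),
$$
with $\mathsf B$ now driving $v_j$. The minimum must therefore be at least $-H-1$, which has probability $\mathcal O(H/\sqrt{t_1})$. The case $y_T\le-\varrho$ is symmetric.

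Hence, with probability $1-\mathcal O(N^{-2})$,
$$
f_{w_T}=c_0\psi+\sum_j(v_j/L)\varphi_j,\qquad|v_j/L-\theta_j|\le2\Delta .
$$
Its squared error is $\mathcal O(m\kappa^2+m\Delta^2+m^{-2\beta/d})=\mathcal O(m^{-2\beta/d})$. Since $\sup|f_w|\le N^{1/10}$, the exceptional events add $o(1/n)$ to the expected risk.

For $|w_0|\le1$ we have $\|f_{w_0}\|_2^2\le4\tau(0)/\gamma+c_0^2=\mathcal O(1)$. The Lipschitz constant, $1/\sigma_0$ and $T$ are polynomial in $n$. Assumption 1 therefore holds.

### C.5 ReLU Realization and Discrete Time

Clipping each coordinate of $w$ at a suitable polynomial level leaves (13) unchanged. Every function of $r$ in (13) is constant near zero, so it is a smooth function of $|z|^2$. Products can be written as differences of squares.

Thus (13) is computed from the clipped coordinates and the features $t$, $\mathbf 1\{t<\frac12\}$, $\psi$ and $\varphi_j$ by a bounded number of layers of sums and smooth univariate maps. The number of maps, their ranges and their first two derivatives are polynomially bounded.

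Replace each univariate map by its piecewise linear interpolant on a polynomially fine grid. Each interpolant is a ReLU network with one hidden layer. By the chain rule for one-sided derivatives, the errors in $f_w$ and, almost everywhere, in $\nabla_wf_w$ can be made at most $N^{-C'}$ for any fixed $C'$.

The features are piecewise polynomials on polynomially many boxes. Treat the polynomials in the same way, and replace the box indicators by ReLU ramps. The ramps are exact outside a set of measure $N^{-C'}$. The sample avoids this set with probability at least $1-nN^{-C'}$, and its contribution to the risk is $o(1/n)$. Each coordinate of $w$ enters as the bias of a unit whose frozen input is a large constant.

For large $C'$, Girsanov's theorem places the smooth and ReLU diffusions within $N^{-2}$ in total variation. The chain rule for relative entropy gives the same bound for their SGLD chains. Finally, on (14) the smooth potential has polynomially bounded per-sample gradients and Hessian, so (12) is at most $N^C\sqrt\eta$. Polynomially small steps make this at most $N^{-2}$, uniformly in $f^*$ and the batch size. ∎
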